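# FAQ: Finite-Sample Anytime-Valid Quantile Treatment Effects for Clustered Data, with Optimal Width under the Weakest Moment Bound

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**Motivation.** A team that watches a latency percentile while users keep arriving needs an interval for the quantile treatment effect (QTE) that tolerates both repeated looks and dependence among one user's requests. Lu and Oh [1] proposed such an interval, CAQ, and proved that it is an asymptotic confidence sequence (AsympCS) in the sense of [2]. After $m$ users its half-width is $(1+o(1))\Sigma\sqrt{\log m/m}$, where $\Sigma^2$ is the cluster-robust asymptotic variance. Their theorem leaves three gaps:

1. **Coverage.** An AsympCS only approximates a valid confidence sequence (CS) in the limit, so no error probability is bounded.
2. **Width.** The factor $\log m$ exceeds the $2\log\log m$ suggested by the law of the iterated logarithm (LIL).
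3. **Cluster size.** One very active user who has not yet appeared can move the quantile. A finite-sample guarantee must therefore assume something about the cluster size $N$, and it is unclear how much.

**Contribution.** We construct **FAQ** (**F**inite-sample **A**nytime-valid **Q**TE), which closes all three gaps. It covers the QTE at all looks with probability at least $1-\alpha$, for arbitrary event distributions and adaptive assignment. It needs only a known bound on $\mathbb E[N^2/h(N)]$ for some $h(u)=o(\log\log u)$, which permits cluster sizes of infinite variance. Under the assumptions of [1] its half-width is $(1+o(1))\Sigma\sqrt{2\log\log m/m}$, with the true $\Sigma$, however loose the bound. We prove that no weaker type of moment bound allows this. Under slightly more regularity, FAQ attains every width permitted by the Kolmogorov–Erdős integral test, and no method does better.

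Earlier work treats clustered quantiles asymptotically [1, 3] and unclustered quantile differences in finite samples [4]. Lindon [5] gives cluster-robust sequential inference for linear models, which is asymptotic outside the Gaussian case. The closest results on variance adaptation concern means. Ramdas and Martinez-Taboada [6, Theorem 3.2] attain the LIL constant under a sub-Gaussian assumption. Ruf and Waudby-Smith [7] need only a finite variance, but their error bounds involve the unknown tail. Lower bounds of iterated-logarithm order appear in [8, 9, 10], and the integral test for random walks is classical [11].

We borrow the method of mixtures [12], geometric epochs [13], and maximization over a confidence set for a nuisance parameter [14]. The ingredient that is new, to our knowledge, is to let the *unknown* size distribution decide where half of the error budget is spent.

## 2. Setup and Method

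**Setup.** A unit is a list of $N\ge0$ real events $X_1,\dots,X_N$, with arbitrary dependence. The arms $a\in\{c,t\}$ have independent i.i.d. supplies of units with $\mu_a=\mathbb E_aN\in(0,\infty)$. For a fixed $p\in(0,1)$, put

$$F_a(x)=\mathbb E_a\#\{j:X_j\le x\}/\mu_a,\qquad q_a=\inf\{x:F_a(x)\ge p\},\qquad \Delta=q_t-q_c .$$

Arrival $i$ is sent to an arm $A_i$ by any rule based on earlier arrivals and independent randomization. It is then the next unit in that arm's supply. Among the first $m$ arrivals, $K_a(m)$ fall in arm $a$, and $\hat\Delta_m$ is the difference of the pooled sample $p$-quantiles.

Fix $B\ge1$ and a nondecreasing function $h$ on $[1,\infty)$ such that $h(1)=1$, $h(u)/\sqrt u$ is nonincreasing, and $h(u)=o(\log\log u)$. Set $h(0)=1$. Coverage will require only

$$\mathbb E_a[N^2/h(N)]\le B\quad\text{in each arm.}\tag{M}$$

The choice $h\equiv1$ gives a second-moment bound.

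The score of unit $i$ is $g_i(x)=\#\{j:X_{ij}\le x\}-pN_i$. For a set $H$ of units with $n$ events in total, let $G_H=\sum_Hg_i$ and $U_H=\sum_HN_i^2$. Define the rank interval

$$I_H(z)=\{x:G_H(x-)\le z,\ G_H(x)\ge-z\}=[X_{(\lceil np-z\rceil)},\,X_{(\lfloor np+z\rfloor+1)}],$$

where out-of-range order statistics are $\mp\infty$.

**One-arm.** Let $T_k=4^k$. Look $m\ge2$ belongs to *epoch* $k$ if $T_{k-1}<m\le T_k$. The first $n_k=2^{k-1}$ arrivals are that epoch's *pilot*. The set $\mathcal A_a$ of units seen so far in arm $a$ splits into pilot units $\mathcal P_a$ and working units $\mathcal W_a$. Choose numbers $L_k$ with

$$\sum_{k\ge1}e^{-L_k}\le\alpha/6,\qquad \log k\le L_k=O(k).\tag{1}$$

The default is $L_k=\log\{18(k+1)\log^2(k+1)/\alpha\}$. Define

$$M_k(z,V)=\int_{-L_k}^{L_k}\exp\Big(\frac{\lambda z}{2^k}-\frac{\lambda^2V}{2T_k}\Big)\frac{e^{-\lambda^2/(2L_k)}}{\sqrt{2\pi L_k}}\,d\lambda .$$

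This function increases in $|z|$ and decreases in $V$, and $M_k(0,V)\le1$. The boundary $R_k(V)$ is the unique $z>0$ with $M_k(z,V)=e^{L_k+1}$. It increases with $V$.

Algorithm 1 first locates $q_a$ coarsely. It then takes the worst case, over that location, of a variance and of a one-step correction. A poor pilot costs width but never coverage.

> **Algorithm 1: Summaries of arm $a$ at look $m$ in epoch $k$**
>
> 1. *Slope.* $\gamma_a\gets\frac12n_k^{1/4}\,|I_{\mathcal P_a}(n_k^{3/4})|$, replaced by $1$ if it is $0$ or $\infty$.
> 2. *Location.* $[l_a,u_a]\gets I_{\mathcal W_a}(R_k(U_{\mathcal W_a}))$. If this is unbounded, set $J_a\gets\mathbb R$ and $V_a\gets U_{\mathcal W_a}$, and go to step 5.
> 3. *Variance.* $V_a\gets\sum_{i\in\mathcal W_a}\max\{g_i(l_a-)^2,\,g_i(u_a)^2\}$.
> 4. *One-step range.* $J_a\gets$ the convex hull of all $x-\gamma_aG_{\mathcal W_a}(x)/m$ and $x-\gamma_aG_{\mathcal W_a}(x-)/m$ with $x\in[l_a,u_a]$. It suffices to check the observed events.
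> 5. *Fallback.* $E_a\gets I_{\mathcal A_a}(z_a)$, where $B_k=96B\,h(96BT_k)$ and
> $$z_a=2^k\big\{\sqrt{B_k}\log(60/\alpha)+3\log L_k\big\}+U_{\mathcal A_a}/2^{k+1}.$$

**Two-arm.** Algorithm 2 applies the boundary to a single weighted contrast of the two arms. This main interval is reliable unless clusters of size near $\sqrt m$ carry appreciable weight. By (M), epochs in which they do are rare enough for the fallback to cover all of them. We never need to know which epochs these are, because we report the hull of both intervals.

> **Algorithm 2: Confidence sequence for the QTE (FAQ)**
>
> 1. Run Algorithm 1 in each arm. Set $\Gamma\gets\gamma_c+\gamma_t$ and $w_a\gets\gamma_a/\Gamma$.
> 2. $C_m^{\rm main}\gets J_t-J_c+[-1,1]\cdot\frac\Gamma mR_k(w_c^2V_c+w_t^2V_t)$.
> 3. **Report** the convex hull $C_m$ of $C_m^{\rm main}$ and $E_t-E_c$, with $C_1=\mathbb R$. **Reject** $\Delta=0$ if $0\notin C_m$.

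For a single quantile, send all arrivals to arm $t$ and put $q_c=\gamma_c=V_c=0$ and $J_c=E_c=\{0\}$. All results and proofs then hold with the control terms deleted.

## 3. Results

**Results (Coverage).**

**Theorem 1.** *Under (M), for any event distributions and any assignment rule,*
$$\mathbb P(\Delta\in C_m\text{ for all }m)\ge1-\alpha .$$

**Results (Width).** Regularity is needed only to evaluate the width. We use two levels.

- **(R)** In each arm, $\mathbb E_aN^2<\infty$, $F_a$ is differentiable at $q_a$ with derivative $f_a>0$, $v_a:=\mathbb E_a\,g(q_a)^2>0$, and $K_a(m)/m\to\pi_a>0$ a.s.
- **(R+)** In addition, for some $\kappa>0$: $\mathbb E_aN^{2+\kappa}<\infty$, $F_a(x)=p+f_a(x-q_a)+O(|x-q_a|^{1+\kappa})$, and $K_a(m)/m=\pi_a+O(m^{-\kappa})$ a.s.

The assumptions of [1] imply (R), and they imply (R+) if $N$ has a finite moment of order above two. The variance in [1] is

$$\Sigma^2=\sum_a\frac{v_a}{\pi_a\mu_a^2f_a^2}.$$

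For $m$ in epoch $k$, put $\Psi_m^2=2L_k+\log L_k$. For nondecreasing $\psi\ge1$, put

$$S(\psi)=\sum_k\psi(T_k)\,e^{-\psi(T_k)^2/2}.$$

This series converges exactly when the Kolmogorov–Erdős integral $\int^\infty\psi(x)e^{-\psi(x)^2/2}\,dx/x$ does.

**Theorem 2.** *Whether or not (M) holds, the following are true almost surely.*

*(a) Under (R), $C_m=C_m^{\rm main}$ for all large $m$, and its endpoints are $\hat\Delta_m\pm(1+o(1))\Sigma\Psi_m/\sqrt m$.*

*(b) Under (R+), its endpoints are $\hat\Delta_m\pm\Sigma\sqrt{(\Psi_m^2+O(1))/m}$.*

*(c) If $S(\psi)<\infty$, then $(L_k)$ can be chosen, depending only on $\psi$ and $\alpha$, so that under (R+) we have $C_m\subseteq[\hat\Delta_m\pm\Sigma\psi(m)/\sqrt m]$ for all large $m$.*

The default tuning gives $\Psi_m^2\sim2\log\log m$, so the ratio of FAQ's width to CAQ's tends to zero. The tuning $L_k=k\log2+\log(6/\alpha)$ gives $\Psi_m^2\sim\log m$. It produces a computable finite-sample CS that is asymptotically equivalent to CAQ, which recovers the conclusion of [1].

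The main interval does not involve $B$. So under (R), even if $B$ is too small, $C_m$ eventually *equals* the valid CS built from a correct bound. Table 1 summarizes the comparison.

| | Lu-Oh 2026 (CAQ) | FAQ |
|---|---|---|
| Guarantee | AsympCS | error at most $\alpha$ over all looks |
| Event laws, for validity | locally $C^2$, positive density | arbitrary |
| Assignment, for validity | known fixed probabilities | any adaptive rule |
| Cluster sizes, for validity | finite variance | known bound (M); variance may be infinite |
| Half-width, under the assumptions of [1] | $\Sigma\sqrt{\log m/m}$ | $\Sigma\sqrt{2\log\log m/m}$ |

*Table 1: Guarantees and first-order half-widths.*

**Results (Optimality).** From here on, assignment is i.i.d. with probabilities $\pi_c,\pi_t$. Call a CS *efficient over a class of laws* if it has coverage $1-\alpha$ throughout the class and, at each member satisfying (R),

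$$\limsup_m\frac{|C_m|}{2\Sigma\sqrt{2\log\log m/m}}\le1\quad\text{a.s.}$$

**Theorem 3.** *Let $\alpha<1/2$, and let $\Phi\ge0$ be a function on the nonnegative integers with $\Phi(n)>0$ for $n\ge1$. An efficient CS over the class $\{\mathbb E_a\Phi(N)\le B\text{ in each arm}\}$ exists for every $B$ if and only if*

$$\frac{\Phi(n)\log\log n}{n^2}\to\infty .$$

The same moment $N^2/\log\log N$ governs the LIL in Banach spaces [15].

**Theorem 4.** *Prescribe in each arm any joint law for a bounded size $N\ge1$ and the within-unit differences $X_j-X_1$. There is a family $(P_\theta)_{\theta\in\mathbb R}$ with these laws, satisfying (R+), with $\Delta=\theta$ and $\Sigma$ constant, that has the following property. If $S(\psi)=\infty$, then for any estimators $\tilde\Delta_m$ and Lebesgue-almost every $\theta$,*

$$P_\theta\big(|\tilde\Delta_m-\theta|>\Sigma\psi(m)/\sqrt m\text{ infinitely often}\big)=1 .$$

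Apply this to the midpoints of any CS. For almost every $\theta$, its half-width exceeds $\Sigma\psi(m)/\sqrt m$ infinitely often, almost surely on the event that it covers. Thus the condition in Theorem 2(c) is necessary. For example, $\psi(m)^2=2\log\log m+b\log\log\log m$ is attainable exactly when $b>3$.

## 4. Discussion

The asymptotic guarantee of [1] can be replaced by a finite-sample one while the width shrinks to the best possible. Theorem 3 identifies exactly what must be known about cluster sizes for this to happen.

These are results about what is attainable. The constants are not tuned, and at realistic sample sizes the fallback makes FAQ much wider than CAQ. We report no simulations. Good finite-sample constants, and the optimal width when the true size variance is infinite, remain open.

## References

1. Lu & Oh (2026). CAQ: Clustered asymptotically anytime-valid quantile treatment effects for online experiments. arXiv:2610.30019.
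2. Waudby-Smith et al. (2024). Time-uniform central limit theory and asymptotic confidence sequences. Ann. Statist. arXiv:2103.06476.
3. Deng, Knoblich & Lu (2018). Applying the delta method in metric analytics. KDD '18. arXiv:1803.06336.
4. Howard & Ramdas (2022). Sequential estimation of quantiles with applications to A/B testing and best-arm identification. Bernoulli. arXiv:1906.09712.
5. Lindon (2026). Anytime-valid inference in linear models with clustered outcomes. arXiv:2610.25613.
6. Ramdas & Martinez-Taboada (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
7. Ruf & Waudby-Smith (2025). Concentration inequalities for strong laws and laws of the iterated logarithm. arXiv:2511.00175.
8. Farrell (1964). Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist. 35, 36-72.
9. Duchi & Haque (2024). An information-theoretic lower bound in time-uniform estimation. COLT. arXiv:2402.08794.
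10. Cheng & Zhang (2026). Online inference for quantile distributional reinforcement learning. arXiv:2608.12973.
11. Erdős (1942). On the law of the iterated logarithm. Ann. Math. 43, 419-436.
12. Robbins & Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. Ann. Math. Statist. 41, 1410-1429.
13. Howard, Ramdas, McAuliffe & Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. Ann. Statist. arXiv:1810.08240.
14. Berger & Boos (1994). P values maximized over a confidence set for the nuisance parameter. JASA 89, 1012-1016.
15. Ledoux & Talagrand (1988). Characterization of the law of the iterated logarithm in Banach spaces. Ann. Probab. 16, 1242-1264.

## Appendix A: Coverage derivation

*Standing tools.* Ville's inequality [F] says that a nonnegative supermartingale starting at or below $1$ ever reaches $1/\delta$ with probability at most $\delta$.

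Put $\chi(y)=\min(|y|^3,|y|)$. We use the following inequality, of a type familiar from [B, C]:

$$e^{y-y^2/2}\le1+y+\min\{\chi(y),\,y^2/2\}.$$

For $y\ge0$ it follows from $\log(1+y)\ge y-y^2/2$. For $y=-s<0$, let $\phi(s)=e^{-s-s^2/2}-1+s$. Then $\phi(s)\le e^{-s}-1+s\le\min(s,s^2/2)$. Also $\phi(0)=\phi'(0)=0$ and $\phi''(s)=s(2+s)e^{-s-s^2/2}\le2s$, so $\phi(s)\le s^3/3$.

Consequently, let $Y_i$ be martingale differences such that $\min\{\chi(\lambda Y_i),\lambda^2Y_i^2/2\}$ has conditional mean at most $b$. Then

$$\exp\Big(\lambda\sum_{i\le n}Y_i-\frac{\lambda^2}2\sum_{i\le n}Y_i^2-nb\Big)\quad\text{is a supermartingale.}\tag{2}$$

**Proof of Theorem 1.**

*Step 1: center the scores.* Since $F_a(q_a-)\le p\le F_a(q_a)$, some fixed convex combination of $g(q_a-)$ and $g(q_a)$ has mean zero in arm $a$. Let $\xi_i$ be this combination for arrival $i$ in its own arm. Under any assignment rule the $\xi_i$ are martingale differences, and $|\xi_i|\le N_i$.

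For a set $H$ of units from arm $a$, the sum $Z_H=\sum_H\xi_i$ lies in $[G_H(q_a-),G_H(q_a)]$. Therefore

$$|Z_H|\le z\ \Longrightarrow\ q_a\in I_H(z).\tag{3}$$

*Step 2: measure the clusters at each scale.* For $j\ge1$ let

$$r_j=4^j\sum_a\mathbb E_a\chi(N/2^j)=\sum_a\mathbb E_a\big[N^2\min(N/2^j,\,2^j/N)\big].$$

Then $r_j>0$ and $r_j/2\le r_{j+1}\le2r_j$. If $2^j\le N$, then $h(N)\le h(2^j)\sqrt{N/2^j}$. If $2^j>N$, then $h(N)\le h(2^j)$. Hence, for $N\ge1$,

$$\sum_j\frac{\min(N/2^j,2^j/N)}{h(2^j)}\le\frac1{h(N)}\Big(\sum_{2^j\le N}\sqrt{2^j/N}+\sum_{2^j>N}N/2^j\Big)\le\frac6{h(N)}.$$

By (M),

$$\sum_j r_j/h(2^j)\le12B.\tag{4}$$

Call epoch $k$ *ordinary* if $r_k\le L_k^{-3}$, and *exceptional* otherwise. This classification is unknown but not random.

*Step 3: the main interval covers in ordinary epochs.* Fix an ordinary $k$. For $i>n_k$ let $Y_i=\beta_{A_i}\xi_i$, where $(\beta_c,\beta_t)$ is one of $(1,0)$, $(0,1)$ and $(-w_c,w_t)$. These coefficients lie in $[-1,1]$ and are determined by the pilot.

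By (1), $L_k\ge1$. So for $|\lambda|\le L_k$, the conditional mean of $\chi(\lambda Y_i/2^k)$ is at most $L_k^3r_k/T_k\le1/T_k$. Mixing (2) over $\lambda$ shows that

$$e^{-(m-n_k)/T_k}M_k\Big(\sum_{n_k<i\le m}Y_i,\ \sum_{n_k<i\le m}Y_i^2\Big)$$

is a supermartingale starting at or below $1$. With probability at least $1-e^{-L_k}$, we therefore have $|\sum Y_i|\le R_k(\sum Y_i^2)$ throughout the epoch. By (1), this holds for all three choices and all ordinary epochs, except with probability $\alpha/2$.

Work on that event and write $Z_a=Z_{\mathcal W_a}$. The first two choices and (3) give $q_a\in[l_a,u_a]$. By monotonicity of $g_i$, we get $\sum_{\mathcal W_a}\xi_i^2\le V_a$. We also get $q_a-\gamma_aZ_a/m\in J_a$. The third choice then gives $|w_tZ_t-w_cZ_c|\le R_k(w_c^2V_c+w_t^2V_t)$. Since

$$\Delta=\Big(q_t-\frac{\gamma_tZ_t}m\Big)-\Big(q_c-\frac{\gamma_cZ_c}m\Big)+\frac\Gamma m(w_tZ_t-w_cZ_c),$$

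we conclude that $\Delta\in C_m^{\rm main}$.

*Step 4: the fallback covers in exceptional epochs.* Give scale $j$ the error budget

$$\delta_j=\frac{\alpha\,r_j}{96B\,h(2^j)}.$$

Apply (2) to $Y_i=\xi_i\mathbf 1\{A_i=a\}$ with $\lambda=\pm2^{-j}$ and $b=4^{-j}r_j$. By (4), $4\sum_j\delta_j\le\alpha/2$. So except with probability $\alpha/2$, for both arms and all $j$ and $m$,

$$|Z_{\mathcal A_a}|\le2^j\log(1/\delta_j)+2^{-j}\big(U_{\mathcal A_a}/2+mr_j\big).\tag{5}$$

Let $m$ lie in an exceptional epoch $k$. Take the least $d\ge0$ with $r_{k+d}\le4^d$, which exists because $r_{k+d}\le2^dr_k$. With $j=k+d$, (5) gives

$$|Z_{\mathcal A_a}|\le2^k\cdot2^d\{1+\log(1/\delta_j)\}+U_{\mathcal A_a}/2^{k+1}.$$

We bound $2^d\{1+\log(1/\delta_j)\}$ in two cases.

- If $d=0$, then $r_k>L_k^{-3}$ gives $\delta_j>\alpha/(B_kL_k^3)$. The quantity is at most $1+\log(B_k/\alpha)+3\log L_k\le\sqrt{B_k}\log(60/\alpha)+3\log L_k$.
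- If $d\ge1$, minimality gives $r_j\ge r_{j-1}/2>4^d/8$. By (4), $4^d<96B\,h(2^j)\le96B\,2^{j/2}$, and so $2^j<96BT_k$. Thus $96B\,h(2^j)\le B_k$. It follows that $y:=2^d/\sqrt{B_k}<1$ and $\delta_j>\alpha y^2/8$. The quantity is at most
$$\sqrt{B_k}\;y\,\{1+\log(8/\alpha)+2\log(1/y)\}\le\sqrt{B_k}\log(60/\alpha).$$

In both cases $|Z_{\mathcal A_a}|\le z_a$. By (3), $q_a\in E_a$ in each arm, so $\Delta\in E_t-E_c$. Adding the error probabilities of Steps 3 and 4 proves the theorem. ∎

## Appendix B: Interval width

*Standing conventions.* We prove parts (a) and (b) of Theorem 2 together. The symbol $\varepsilon$ denotes a quantity that is a.s. $o(1)$ under (R), and a.s. $O(T_k^{-\iota})$ for some fixed $\iota>0$ under (R+). It may change from line to line, and it is uniform over the looks in epoch $k$ and over the stated ranges of $x$.

We use two facts about i.i.d. centered sums of $K$ terms. With finite variance, they are a.s. $O(\sqrt{K\log\log K})$ [D]. With a finite moment of order $s\in[1,2)$, they are a.s. $o(K^{1/s})$ (Marcinkiewicz–Zygmund [E]).

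Under (R), $F_a$ has no atom at $q_a$, so $\xi_i=g_i(q_{A_i})$ a.s. Put $\gamma_a^*=1/(\pi_a\mu_af_a)$.

*Step 1: local linearity.* Fix an arm and drop its subscript. Number its supply $1,2,\dots$ and let $G_K=\sum_{i\le K}g_i$. Let $(s,d)$ be either $(T_k,\sqrt{L_k/T_k})$ or $(n_k,n_k^{-1/4})$. In both cases $sd^2\ge\log k$ and $d=O(s^{-1/4})$.

Fix an integer $D\ge1$, and let $\eta_i$ count the events of unit $i$ within distance $Dd$ of $q$. We claim that

$$\sum_{i\le s}N_i\eta_i=\varepsilon s,\qquad e_k:=\mathbb E[N_1\eta_1]=\varepsilon,\tag{6}$$

$$G_K(x)=G_K(q)+K\mu f\,(x-q)+\varepsilon sd\qquad(K\le s,\ |x-q|\le Dd).\tag{7}$$

Under (R), bound $\eta_i$ by the count in a fixed window $[q-\delta,q+\delta]$ and apply the strong law. Then let $\delta\downarrow0$, using dominated convergence with envelope $N^2$. This gives (6).

Under (R+), $\mathbb E\eta_i=O(s^{-1/4})$. Markov's inequality and Borel–Cantelli give $\sum_{i\le s}\eta_i\le s^{7/8}$ eventually. Now (6) follows from $N_i\eta_i\le s^{1/16}\eta_i+s^{-\kappa/16}N_i^{2+\kappa}$.

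For (7), take an integer $M\ge1$ and the grid $x=q+jDd/M$, $|j|\le M$. At a grid point let $Y_i=g_i(x)-g_i(q)-\mu(F(x)-p)$. Then $\mathbb EY_i=0$, $\mathbb EY_i^2\le e_k$, and $Y_i^2\le2N_i\eta_i+2e_k$.

Apply (2) with $\lambda=\pm Md$, $b=\lambda^2e_k/2$, and error probability $1/(k^2M)$. The total error in epoch $k$ is at most $6/k^2$. So for all large $k$, at every grid point,

$$\max_{K\le s}\frac{|\sum_{i\le K}Y_i|}{sd}\le\frac{\log(k^2M)}{Msd^2}+\frac M{2s}\Big(2\sum_{i\le s}N_i\eta_i+3se_k\Big)\le\frac{2+\log M}M+M\varepsilon .$$

The last $\varepsilon$ does not depend on $M$. Since $G_K$ is monotone and $F(x)-p=f\,(x-q)+\varepsilon d$, passing from the grid to the whole window adds $O(1/M)+\varepsilon$. Under (R), let $k\to\infty$ and then $M\to\infty$. Under (R+), take $M=\lceil T_k^{\iota/2}\rceil$. This proves (7).

The claims hold a.s. for all $D$ at once, so (7) also holds for left limits. The LIL gives, in addition,

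$$\max_{K\le s}|G_K(q)|=O(\sqrt{s\log k}).\tag{8}$$

*Step 2: the pilot slope.* By (7) and (8) with $s=n_k$,

$$G_{\mathcal P_a}(x)=n_k(x-q_a)/\gamma_a^*+\varepsilon n_k^{3/4}\qquad(|x-q_a|\le Dn_k^{-1/4}).$$

Take $D>2\gamma_a^*$. By monotonicity, $I_{\mathcal P_a}(n_k^{3/4})$ has endpoints $q_a\pm\gamma_a^*n_k^{-1/4}(1+\varepsilon)$. Hence $\gamma_a=\gamma_a^*(1+\varepsilon)$.

*Step 3: the boundary.* Write $L=L_k$, and let $V/T_k$ stay in a compact subset of $(0,\infty)$. Put $v'=V/T_k+1/L$. Completing the square gives

$$M_k(2^kz,V)=(Lv')^{-1/2}e^{z^2/(2v')}\;\mathbb P\big(|z/v'+\mathcal N/\sqrt{v'}|\le L\big),$$

with $\mathcal N$ standard normal. The probability tends to $1$ when $z=O(\sqrt L)$. By monotonicity in $z$, the root therefore satisfies $z^2=v'\{2L+2+\log(Lv')+o(1)\}$. That is,

$$R_k(V)^2=V\{2L_k+\log L_k+O(1)\}.\tag{9}$$

*Step 4: the summaries.* Now let $d=\sqrt{L_k/T_k}$, which has the same order as $\Psi_m/\sqrt m$. Put $Z_a=Z_{\mathcal W_a}$ and $\theta_a^*=q_a-\gamma_a^*Z_a/m$.

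By (8), $Z_a=O(T_kd)$, and the pilot's total score at $q_a$ is $\varepsilon T_kd$. Apply (7) at $K=K_a(m)$ and $K=K_a(n_k)$. For both $H=\mathcal W_a$ and $H=\mathcal A_a$ we obtain

$$G_H(x)=m(x-\theta_a^*)/\gamma_a^*+\varepsilon T_kd\qquad(|x-q_a|\le Dd).\tag{10}$$

Taking $D$ large, we see that for $z=O(T_kd)$ the interval $I_H(z)$ has endpoints $\theta_a^*\pm\gamma_a^*z/m+\varepsilon d$. This has four consequences.

(i) The pooled sample quantile lies in $I_{\mathcal A_a}(0)$. So $\hat\Delta_m=\theta_t^*-\theta_c^*+\varepsilon d$.

(ii) We have $U_{\mathcal W_a}/m\to\pi_a\mathbb E_aN^2$. By (9), $[l_a,u_a]$ lies within $O(d)$ of $q_a$. By (10) and Step 2, every point of $J_a$ equals $\theta_a^*+\varepsilon d$.

(iii) On the window, $|g_i(x)^2-g_i(q_a)^2|\le2N_i\eta_i$, and likewise for left limits. By (6) and Marcinkiewicz–Zygmund, $V_a=m\pi_av_a(1+\varepsilon)$.

(iv) Since $h(u)=o(\log\log u)$, we have $B_k=o(\log k)=o(L_k)$. Thus $z_a=o(2^k\sqrt{L_k})=o(T_kd)$, and every point of $E_a$ equals $\theta_a^*+o(d)$.

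*Step 5: assemble.* Since $\Sigma^2=\sum_a\pi_av_a(\gamma_a^*)^2$, (iii) gives $w_c^2V_c+w_t^2V_t=m\Sigma^2(1+\varepsilon)/\Gamma^2$. By (9), (i) and (ii), the endpoints of $C_m^{\rm main}$ are

$$\hat\Delta_m\pm\frac\Sigma{\sqrt m}\Big(\sqrt{\Psi_m^2+O(1)}+\varepsilon\Psi_m\Big).$$

By (iv), this interval eventually contains $E_t-E_c$. This proves (a). Under (R+), $\varepsilon\Psi_m^2\to0$ because $\Psi_m^2=O(\log m)$. This proves (b).

*Step 6: tuning.* For (c), replace $\psi(m)$ by $\min\{\psi(m),\sqrt{1+\log m}\}$, which keeps $S(\psi)$ finite. Put $\psi_k=\psi(T_{k-1})$ and $y_k=\psi_ke^{-\psi_k^2/2}$. The $y_k$ are nonincreasing and summable, so $ky_k\to0$.

Choose $0\le\omega_k\to\infty$ so slowly that $\sum y_ke^{\omega_k}<\infty$ and $\sup_k ky_ke^{\omega_k}<\infty$. Then $L_k=C-\log y_k-\omega_k$ satisfies (1) for a large constant $C$. Since $L_k\le C+\psi_k^2/2$,

$$\Psi_m^2\le\psi_k^2-2\omega_k+O(1)\le\psi(m)^2-2\omega_k+O(1).$$

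Part (c) now follows from (b). ∎

## Appendix C: Lower bounds

**Proof of Theorem 3.**

*Sufficiency.* Define

$$h_1(u)=\max_{1\le n\le u}n^2/\Phi(n),\qquad h_2(u)=\sup_{s\ge1}h_1(us)/\sqrt s .$$

Both are nondecreasing and $o(\log\log u)$. Also $h_2(u)/\sqrt u=\sup_{x\ge u}h_1(x)/\sqrt x$ is nonincreasing. So $h=h_2/h_2(1)$ is admissible, and $\mathbb E_a[N^2/h(N)]\le h_2(1)B$. Apply Theorems 1 and 2(a) with the default tuning.

*Necessity.* We hide a rare large cluster, in the manner of Bahadur and Savage [A]. Suppose $\Phi(u)\le C_0u^2/\log\log u$ for infinitely many integers $u$. Fix $\beta\in(0,1-2\alpha)$ and $b>0$, and let $B=\Phi(1)+b$.

Under $P$, every unit has one event, uniform on $[0,1]$. Then (R) holds and $\Delta=0$. For each $u$ as above, set

$$m=\lceil C_0u^2/(b\log\log u)\rceil,\qquad\epsilon=\beta/m .$$

Under $P'$, each treatment unit is replaced with probability $\epsilon$ by a unit of $u$ events equal to $2$. Both laws belong to the class, because $\epsilon\Phi(u)\le b$. Since $\epsilon u\to0$, for large $u$ the QTE under $P'$ is

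$$\Delta'=\frac{p\epsilon u}{1-\epsilon}\sim p\beta\sqrt{b/C_0}\,\sqrt{\log\log m/m}.$$

The two laws of the first $m$ arrivals differ by at most $\beta$ in total variation. So any valid $C_m$ contains both $0$ and $\Delta'$ with $P$-probability at least $1-2\alpha-\beta>0$. This holds for infinitely many $m$, which contradicts efficiency once $p\beta\sqrt{b/C_0}>2\sqrt2\,\Sigma$. ∎

**Proof of Theorem 4.** We combine a two-point comparison with a second-moment argument on a time grid like that of Erdős [11].

*Step 1: the family.* Let $\varrho(u)=u(p-\mathbf 1\{u<0\})$. In arm $a$, draw $N$ and the differences $D_j=X_j-X_1$ from the prescribed law. Given these, draw $X_1$ from the density proportional to $\exp\{-\sum_j\varrho(x+D_j-q_a)\}$, where $q_a$ is a location parameter. The log-density is $N$-Lipschitz and $N$ is bounded, so $F_a$ has a positive Lipschitz density.

The log-likelihood ratio of one unit, for moving $q_a$ to $q_a+\delta$, is

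$$\ell=-\int_0^\delta g(q_a+s)\,ds .$$

It is $O(|\delta|)$. It equals $-\delta g(q_a)$ unless some event lies within $|\delta|$ of $q_a$, which has probability $O(|\delta|)$. Expand $\mathbb Ee^\ell=1$ in $\delta$. The first order gives $F_a(q_a)=p$, and the second gives $v_a=\mu_af_a>0$. So $q_a$ is the quantile, (R+) holds, and $\mathbb E\ell=-v_a\delta^2/2+O(|\delta|^3)$. Moreover $\Sigma^2=\sigma_c^2+\sigma_t^2$, with $\sigma_a^2=1/(\pi_av_a)$.

Define $P_\theta$ by $q_a=\nu_a\theta$, where $\nu_t=\sigma_t^2/\Sigma^2$ and $\nu_c=-\sigma_c^2/\Sigma^2$. Then $\Delta=\theta$. The variables $\zeta_i=-\Sigma\,\nu_{A_i}g_i(q_{A_i})$ are i.i.d., bounded and centered, with variance $1$. The log-likelihood ratio of $P_{\theta+\delta}$ to $P_\theta$ on $m$ arrivals is

$$\ell_m(\delta)=\frac\delta\Sigma\sum_{i\le m}\zeta_i-\frac{m\delta^2}{2\Sigma^2}+\mathrm{rem},\qquad\mathbb E\,\mathrm{rem}^2=O(m|\delta|^3+m^2\delta^6).$$

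All these quantities are functions of the assignments and the residuals $X_{ij}-q_{A_i}$, whose law does not depend on $\theta$.

By Skorokhod's embedding [E], on an extended space $\sum_{i\le m}\zeta_i=W(\tau_m)$. Here $W$ is a Brownian motion, and the stopping times $\tau_m$ have i.i.d. increments of mean $1$ and finite variance. Then $\mathbb E(W(\tau_m)-W(m))^2=\mathbb E|\tau_m-m|=O(\sqrt m)$. For $x\ge1$ and $\delta=2x\Sigma/\sqrt m$ this yields

$$\ell_m(\pm\delta)=2x\big(\pm W(m)/\sqrt m-x\big)+\mathrm{err},\qquad\mathbb E\,\mathrm{err}^2=O(x^6/\sqrt m).\tag{11}$$

*Step 2: localize.* We may assume $\psi\to\infty$, since a bounded $\psi$ is eventually below $\sqrt{\log\log m}$, whose series diverges. Suppose the conclusion fails. Then for some $n$ the event

$$\mathcal G=\{|\tilde\Delta_m-\theta|\le\Sigma\psi(m)/\sqrt m\text{ for all }m\ge n\}$$

has positive $P_\theta$-probability on a set of $\theta$ of positive measure.

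Fix $\epsilon>0$, and let $y$ denote the first $n_0$ arrivals together with any randomization of the estimators. By Lévy's zero-one law, for some $n_0$ the set of $(\theta,y)$ with $P_\theta(\mathcal G\mid y)>1-\epsilon$ has positive measure. The laws of $y$ under different $\theta$ are equivalent. So by Fubini, a single value of $y$ works for a set of $\theta$ of positive measure. By Lebesgue's density theorem, that set fills more than a fraction $1-\epsilon$ of some bounded interval $\Theta$.

Freeze $y$, draw $\theta$ uniformly from $\Theta$, and let $m$ now count only the arrivals after the first $n_0$. Then $\mathbb P(\mathcal G^c)<2\epsilon$. We will show that $\mathbb P(\mathcal G^c)$ exceeds a positive absolute constant, which is a contradiction for small $\epsilon$. Below, $C$ and $c_0$ denote positive absolute constants.

*Step 3: compare two points.* Give epoch $k$ the level $x=\psi(T_k)+1/\psi(T_k)$. The sum of $xe^{-x^2/2}$ over epochs diverges. Discard the epochs with $x^2>4\log k$, whose contribution is finite. In each remaining epoch use the looks

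$$m=\lfloor T_k/2+iT_k/(4x^2)\rfloor,\qquad i=1,\dots,\lfloor x^2\rfloor .$$

Start from a large epoch $k_0$, and list the looks in increasing order as $m_j$, with levels $x_j\ge2$. Put $\omega_j=e^{-x_j^2/2}/x_j$. Keep finitely many looks, enough that $\Omega=\sum_j\omega_j\ge1$. With $\delta_j=2x_j\Sigma/\sqrt{m_j}$, define

$$\mathcal L_j^\pm=\{|\ell_{m_j}(\pm\delta_j)|\le2\},\qquad\mathcal B_j^\pm=\{|\pm W(m_j)/\sqrt{m_j}-x_j|\le2/x_j\}.$$

For large $k_0$ we have $n\le n_0+m_j\le T_k$, so the error that $\mathcal G$ allows at this look is less than $\delta_j/2$. The estimator must therefore miss at least one of $\theta$ and $\theta+\delta_j$.

The event $\mathcal L_j^+$ for parameter $\theta$ is the same set of data as $\mathcal L_j^-$ for parameter $\theta+\delta_j$. On it, the two likelihoods agree within a factor $e^2$. Average over those $\theta$ for which both points lie in $\Theta$, which make up at least half of $\Theta$. This gives

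$$\mathbb P(\mathcal L_j^+\cap\mathcal G^c)+\mathbb P(\mathcal L_j^-\cap\mathcal G^c)\ge\tfrac12e^{-2}\,\mathbb P(\mathcal L_j^+).$$

Unless an error term in (11) exceeds $1$ in absolute value, we have $\mathcal L_j^\pm\subseteq\mathcal B_j^\pm$, and $\mathcal L_j^+$ occurs whenever $|W(m_j)/\sqrt{m_j}-x_j|\le1/(2x_j)$. The latter event has probability at least $c_0\omega_j$. By Chebyshev's inequality, the exceptions have probabilities summing to $O(\sum_{k\ge k_0}2^{-k}\log^4k)$, which vanishes as $k_0\to\infty$. So for large $k_0$, the counts $Y^\pm=\sum_j\mathbf 1_{\mathcal B_j^\pm}$ satisfy

$$\mathbb E[(Y^++Y^-)\mathbf 1_{\mathcal G^c}]\ge c_0\Omega .\tag{12}$$

*Step 4: bound the second moment.* By symmetry it suffices to treat $Y^+$, so we drop the sign. First, $\mathbb P(\mathcal B_j)\le C\omega_j$. For $j<l$, put $r=\sqrt{m_j/m_l}$, $x=x_l\ge x_j$ and $\tau=(1-r)x^2$.

Given $W(m_j)/\sqrt{m_j}=u$, the variable $W(m_l)/\sqrt{m_l}$ is normal with mean $ru$ and variance $1-r^2\le2\tau/x^2$. On $\mathcal B_j$ we have $u\le x+2/x$, so $\mathcal B_l$ requires an upward deviation of at least $(\tau-4)/x$. The Gaussian tail bound gives

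$$\mathbb P(\mathcal B_l\mid\mathcal B_j)\le e^{2-\tau/4},$$

which is trivial for $\tau\le4$. We sum over $l>j$ in three groups.

- In the same epoch, $\tau\ge(l-j)/16$. These terms sum to at most $C$.
- Suppose $l$ is $d\ge1$ epochs later and $rx^2>1$. Here $r\le\min(3/4,\,2^{1-d})$, so $\tau\ge x^2/4$ and $x^2>2^{d-1}$. That epoch contributes at most $x^2e^{2-x^2/16}\le C2^{-d}$.
- Suppose $rx^2\le1$, so that $r\le1/4$. At a point $z$ with $|z-x|\le2/x$, the conditional density is at most $Ce^{-z^2/2+ruz}\le Ce^{-x^2/2}$. Hence $\mathbb P(\mathcal B_l\mid\mathcal B_j)\le C\omega_l$.

Thus $\mathbb E(Y^\pm)^2\le C\Omega(1+\Omega)\le2C\Omega^2$. By (12) and Cauchy–Schwarz, $\mathbb P(\mathcal G^c)\ge c_0^2/(8C)$. This is the contradiction required in Step 2. ∎

## Appendix references

A. Bahadur & Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115-1122.

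B. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist. 48, 1148-1185.

C. Delyon (2009). Exponential inequalities for sums of weakly dependent variables. Electron. J. Probab. 14, 752-779.

D. Hartman & Wintner (1941). On the law of the iterated logarithm. Amer. J. Math. 63, 169-176.

E. Kallenberg (2002). Foundations of Modern Probability, 2nd ed. Springer.

F. Ville (1939). Étude critique de la notion de collectif. Gauthier-Villars.
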